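# Balanced Network Flows: The Size of Linear and Semidefinite Descriptions

Claude

*Autonomous unpublished manuscript*

Fremuth-Paeger and Jungnickel described the convex hull of the balanced circulations of a network by exponentially many odd-set inequalities. We determine how far this description can be compressed by auxiliary variables when the underlying graph lies in a fixed minor-closed class. If the class misses some apex graph, a linear description of polynomial size exists for all finite integral capacity bounds. In every other proper minor-closed class, the worst-case size for $n$ node pairs is $2^{\Theta(\sqrt n)}$, up to a factor polynomial in the number of arcs, and this holds even for semidefinite descriptions. The lower bound comes from matchings: there are planar graphs with $n$ nodes whose matching polytopes require semidefinite descriptions of size $2^{\Omega(\sqrt n)}$.

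**Keywords:** balanced network flows; odd-set inequalities; matching polytopes; extended formulations; semidefinite programming; graph minors

## 1. PRELIMINARIES

We use the notation of Fremuth-Paeger and Jungnickel [7]. A **balanced flow network** $N$ is a digraph with fixed-point-free involutions $v\mapsto v'$ and $a\mapsto a'$ such that $a=uv$ implies $a'=v'u'$. It carries finite integral bounds $lower\le cap$ which agree on complementary arcs. A **balanced circulation** is an integral solution of

$$\begin{array}{lll}(p1)&lower(a)\le f(a)\le cap(a)&\text{for all arcs }a,\\(p2)&f(a)=f(a')&\text{for all arcs }a,\\(p3)&\text{flow conservation}&\text{at all nodes.}\end{array}$$

By the main theorem of [7] (Theorem 33.2), the convex hull $\mathscr P(N)$ of these circulations is obtained by adding the **skew-cut inequalities**

$$(p4)\qquad f(A_2)-f(A_1)\ge lower(A_2)-cap(A_1)+1.$$

Here $A_1\uplus A_2$ is the set of arcs leaving a node set $U=U'$, and $lower(A_2)-cap(A_1)$ is odd. We admit all such sets $U$. In this form, the theorem is also that of Edmonds and Johnson [6] for bidirected graphs.

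Let $xc(P)$ be the least number of inequalities of a polyhedron which projects onto a polytope $P$. Let $xc_{psd}(P)\le xc(P)$ be the least order of a linear matrix inequality whose solution set projects onto $P$. The **underlying graph** $G(N)$ is the simple graph on the pairs $\{v,v'\}$ in which two pairs are adjacent if an arc joins them. An **apex graph** is a graph which becomes planar by deleting one node.

We show that $xc(\mathscr P(N))$ is polynomial if $G(N)$ excludes a fixed apex graph as a minor (Theorem 3.3). On no other minor-closed class is even $xc_{psd}(\mathscr P(N))$ polynomial, because planar matching polytopes can have $xc_{psd}=2^{\Omega(\sqrt n)}$ (Theorem 5.4). Theorem 6.1 collects the bounds.

The closest earlier upper bounds are those of Barahona [2] and Gerards [8] for $T$-joins and *perfect* matchings in planar graphs and in graphs of bounded genus. For complete graphs, Rothvoss [19] proved that the matching polytope has $xc=2^{\Omega(n)}$, and a recent OpenAI preprint [16] obtains the same for $xc_{psd}$. These lower bounds cannot be carried into the plane by the usual replacement of crossings, since matchings have no planarizing gadget [12]. Section 4 provides a substitute.

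The plan of turning a semidefinite factorization into a sum of squares of low degree is due to Lee, Raghavendra, and Steurer [14]. Parity systems on expanders were used for linear descriptions by Göös, Jain, and Watson [9]. We do not use [16], have not compared our argument with its proof, and claim no priority for the general matrix technique of Section 5.

We need two standard facts. The norm of a matrix is always the Frobenius norm.

* **(F1)** $xc(P)$ is at most the nonnegative rank of the slack matrix of a complete linear description of $P$ [20].
* **(F2)** Let $xc_{psd}(P)=r$, and take finitely many valid inequalities and points of $P$, with slacks at most $\Delta$. Then the slacks can be written as $\operatorname{tr}(A_iB_j)$ with positive semidefinite (psd) matrices of order $r+1$ [10]. Their eigenvalues may be assumed to be at most $\sqrt{(r+1)\Delta}$ [3], so that $\|A_i\|\,\|B_j\|\le(r+1)^2\Delta$.

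In a graph, $\delta(S)$ is the cut of a node set $S$, and $\partial J$ is the set of nodes of odd degree in an edge set $J$. The sets with $\partial J=\emptyset$ are **Eulerian** and form the cycle space. We write $\oplus$ for symmetric difference and often use

$$|J\cap\delta(S)|\equiv|S\cap\partial J|\pmod 2.\tag{1}$$

## 2. ODD-SET INEQUALITIES AND JOINS

For a graph $G$ and $T\subseteq V(G)$, consider the matrix with entries $\lfloor|J\cap\delta(S)|/2\rfloor$. Its rows are all node sets $S$, and its columns are all $J$ with $\partial J=T$. Let $\rho(G)$ be the maximum of its nonnegative rank over all $T$.

Let $\tilde G(N)$ arise from the node set of $G(N)$ by inserting a path of length three for each arc pair $\{a,a'\}$ which joins different node pairs. Such subdivisions go back to Padberg and Rao [17] and also appear in [7].

**Lemma 2.1.** *If $N$ has $m$ arcs, then $xc(\mathscr P(N))\le\rho(\tilde G(N))+O(m)$.*

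**Proof:** Given a balanced circulation $f$, give the middle edge of the path of $\{a,a'\}$ the weight $w=cap(a)-f(a)$, and give both outer edges the weight $w=f(a)-lower(a)$. Let $J_f$ be the set of edges of odd weight.

The set $\partial J_f$ does not depend on $f$. This is clear at subdividing nodes. At a node $\{v,v'\}$, it holds because the total flow on the arcs joining $v$ to other node pairs is even, by (p2) and (p3).

Given a skew cut, choose the middle edge for each arc in $A_1$ and one outer edge for each arc in $A_2$. These edges form a cut $C$, and the slack of (p4) is $w(C)-1$. Now $f(A_1)+f(A_2)$ is even [7, Corollary 31.1], so $w(C)$ is odd. Hence the slack equals

$$2\sum_{e\in C}\lfloor w(e)/2\rfloor+2\lfloor|J_f\cap C|/2\rfloor .$$

The first sum and the constraints (p1) contribute nonnegative rank $O(m)$. Apply (F1). □

A **hierarchy** on a finite set is the family of subsets obtained by splitting it into two nonempty pieces, and these again, until only singletons remain.

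Consider a rooted tree decomposition $(B_t)$ of $G$, and assign each edge to one bag containing its ends. Let $E_t$ consist of the edges assigned to $t$ and its descendants. The **parts** at $t$ are the single edges assigned to $t$ and the nonempty sets $E_u$ for the children $u$ of $t$. The **attachment** $K_P$ of a part $P$ is the pair of ends of the edge, or $B_u\cap B_t$, respectively.

For Eulerian $Y\subseteq E_t$, we have $\partial(Y\cap P)\subseteq K_P$. A node set $S$ and a set $\mathscr A$ of parts define a linear form on these sets $Y$:

$$\sigma_{S,\mathscr A}(Y):=\sum_{P\in\mathscr A}|Y\cap P\cap\delta(S)|\bmod 2.$$

**Lemma 2.2.** *Suppose that adjacent bags share at most $s$ nodes. Suppose that, for every $t$, there is a list of at most $R$ forms such that every $S$ admits a hierarchy on the parts at $t$ with $\sigma_{S,\mathscr A}$ in the list for all members $\mathscr A$. Then $\rho(G)\le 2^{s+2}R^2|E(G)|$.*

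**Proof:** Let $o_t(S,J)$ count the parts $P$ at $t$ for which $|J\cap P\cap\delta(S)|$ is odd. Induction along the tree gives

$$\lfloor|J\cap\delta(S)|/2\rfloor=\sum_t\lfloor o_t(S,J)/2\rfloor .$$

Only nodes $t$ with two or more parts contribute, and there are at most $|E(G)|$ of them.

Fix $t$ and classify the columns $J$ by $\partial(J\cap E_t)$. There are at most $2^s$ classes, since at most $s$ nodes meet both $E_t$ and its complement. Fix a class and a member $J_0$. For $J$ in this class, $Y=(J\oplus J_0)\cap E_t$ is Eulerian. For a member $\mathscr A$ of the hierarchy, the parity of $\sum_{P\in\mathscr A}|J\cap P\cap\delta(S)|$ is $\sigma_{S,\mathscr A}(Y)$ plus a constant. It is therefore one of $2R$ fixed $0/1$-functions of $J$.

Apply the identity

$$\lfloor(a+b)/2\rfloor=\lfloor a/2\rfloor+\lfloor b/2\rfloor+(a\bmod2)(b\bmod2)$$

at every split of the hierarchy. This writes the row $\lfloor o_t(S,\cdot)/2\rfloor$, on our class, as a sum of products of two of these functions. There are at most $4R^2$ such products. □

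The following bound is of a known type; compare [13].

**Corollary 2.3.** *If $N$ has $m$ arcs and $G(N)$ has treewidth $w$, then $xc(\mathscr P(N))\le2^{O(w)}m^{O(1)}$.*

**Proof:** The treewidth of $\tilde G(N)$ is at most $\max(w,2)$. At each $t$, add the parts one by one in a fixed order. By (1), each form is determined by $S\cap B_t$ together with a single part or an initial segment of this order. □

## 3. EXCLUDED APEX GRAPHS

We call a simple graph $L=L_0\cup L_1$ **$k$-bordered** if the following hold:

* (b1) $L_0$ is drawn in a surface of Euler genus at most $k$ with one hole. The hole is bounded by a cycle with edges $e_1,\dots,e_q$, and this cycle is $L_0\cap L_1$.
* (b2) $L_1$ has a path decomposition $X_1,\dots,X_q$ with $|X_i|\le k$ and $e_i\subseteq X_i$.
* (b3) Every clique with at least three nodes which avoids $V(L_1)$ is a triangle bounding a face.

**Lemma 3.1.** *For every apex graph $H$, there is a $k$ such that every $H$-minor-free graph is a clique-sum of graphs $G_t$, each contained in a $k$-bordered graph with $O(|V(G_t)|)$ nodes.*

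**Proof:** Dvořák and Thomas [5, Theorem 12] give a clique-sum whose summands have the following structure, with bounds depending only on $H$. After deleting a bounded set $A$, a summand consists of a graph $G_0$ drawn in a surface of bounded genus and boundedly many disjoint vortices. A vortex meets $G_0$ in nodes $u_1,u_2,\dots$ around an empty disc, and has a path decomposition of bounded width whose $i$th bag contains $u_i$. Every triangle of $G_0$ bounds a disc face. Since $H$ is an apex graph, all neighbors of $A$ lie in $A$ or in vortices.

If $G_0$ has at most four nodes, the summand has bounded size. We then move all of it into $A$ and let $G_0$ be one new node on the sphere. Otherwise $G_0$ contains no $K_4$, whose four faces would fill the surface. If there is no vortex, declare one node of $G_0$ to be a vortex.

Remove the discs and join the holes by strips into one hole, so that the orders of the vortices are concatenated. Each strip raises the Euler genus by two. Concatenate the path decompositions, and number the boundary nodes $u_1,u_2,\dots$ accordingly.

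Join cyclically consecutive nodes $u_i,u_{i+1}$ along the hole by a new path of length three. For each of its edges, take as bag the $i$th old bag together with $A$, $u_1$, and the nodes of this path. A face bounded by a triangle without vortex nodes contains no disc and is not affected. □

The subgraphs of a $k$-bordered graph have bounded average degree. We can therefore order its nodes so that each has boundedly many later neighbors. The **star** of a clique consists of its edges at its first node. There are $O(|V(L)|)$ cliques, and each edge lies in boundedly many stars. A subset $C'$ of a cut $C$ **splits** a clique if the star meets both $C'$ and $C\setminus C'$.

**Lemma 3.2.** *Let $k$ be fixed and $L$ be $k$-bordered. There is a list of $|V(L)|^{O(1)}$ linear forms on the cycle space of $L$ with the following property. Every nonempty cut $C=\delta(S)$ has a hierarchy in which each member $C'$ splits $O(1)$ cliques and has its form $Y\mapsto|Y\cap C'|\bmod2$ in the list.*

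**Proof:** Give each edge of $L_1$ a **position** $i$ such that $X_i$ contains its ends, with $e_i$ at position $i$. Call $C'\subseteq C$ **$c$-tame** if:

* (t1) up to $c$ edges, $C'\cap E(L_1)$ is the set of all edges of $C$ with position in some union of at most $c$ intervals;
* (t2) $C'$ meets at most $c$ face boundaries of $L_0$, taken modulo 2, in an odd number of edges;
* (t3) $C'$ splits at most $c$ cliques which meet $V(L_1)$.

Single edges are $O(1)$-tame, and the parameters add under disjoint unions. A split clique which avoids $V(L_1)$ is a facial triangle with exactly one edge in $C'$. Hence a $c$-tame set splits at most $2c$ cliques.

*Tame sets have polynomially many forms.* Since $L_0\cap L_1$ is connected, the cycle space of $L$ is the sum of those of $L_0$ and $L_1$. In the first, the face boundaries span a subspace of codimension at most $k$, so (t2) leaves polynomially many possibilities.

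Now let $Y$ be Eulerian in $L_1$, and let $Y'$ consist of its edges with position in $[a,b]$. Then $\partial Y'\subseteq X_a\cup X_b$. By (1), the form $|Y'\cap C|\bmod 2$ is determined by $a$, $b$, and $S\cap(X_a\cup X_b)$. So (t1) also leaves polynomially many possibilities, counted over all $S$. It remains to find a hierarchy of $O(1)$-tame sets.

*An auxiliary graph.* Call an edge **marked** if it lies in a clique which meets $V(L_1)$. In the surface, take a thin neighborhood of the nodes in $S$ and their incident half-edges. Its frontier consists of disjoint curves which meet each edge of $C\cap E(L_0)$ once, say at its midpoint, and otherwise avoid $L_0$. Each curve is closed or ends at midpoints of edges $e_i$. Cut the curves at the midpoints of marked edges. This yields **open strands**, and **closed strands** which meet no marked edge.

Identify position $i$ with the midpoint of $e_i$. The **place** of a marked edge of $C$ is its position if it lies in $L_1$, and its midpoint otherwise. Let $D$ be the graph on all positions and places which joins

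* consecutive positions,
* the two ends of each open strand, and
* the places of any two marked edges of $C$ with the same first node.

The degrees of $D$ are bounded. We claim that its treewidth is bounded as well.

The marked edges of $L_0$, subdivided at their midpoints, together with the open strands, form a graph $D_0$ drawn in the surface. Each end of a marked edge of $L_0$ lies on the hole or is joined to it by a marked edge of $L_0$. Capping the hole with a new node therefore gives a graph of radius at most four. A graph of Euler genus $g$ and radius $r$ has treewidth at most $(2g+3)r$ [4, Theorem 15]. So $D_0$ has a tree decomposition of bounded width.

First add $X_i\cup\{i\}$ to every bag which meets the subdivided edge $e_i$. By (b2), the bags containing any given node still form a subtree. Now the place of each marked edge of $C$ shares a bag with the first node of this edge. Add the place to all bags containing that node. The width stays bounded, and all edges of $D$ are covered. This proves the claim.

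*The hierarchy.* Root the decomposition of $D$ and collect each node at its highest bag. Working upward, unite the sets of the children one by one, and then add the nodes collected at the current bag one by one. Every edge leaving a set so obtained has an end in the current bag. Thus $V(D)$ has a hierarchy whose members $X$ satisfy $|\delta_D(X)|=O(1)$.

Assign each open strand to one of its ends. Let $C(X)$ consist of the marked edges of $C$ with place in $X$ and the unmarked edges crossed by strands assigned to $X$. The three kinds of edges of $D$ yield (t1), (t2), and (t3) for $C(X)$, in this order. For (t2), note that a face can be met oddly only if a curve passes through it from an edge in $C(X)$ to an edge outside $C(X)$. This happens once on each strand leaving $X$, and nowhere else.

Each $C(\{x\})$ comes from boundedly many marked edges and strands. Consecutive unmarked edges along a strand form a $2$-tame set, so $C(\{x\})$ can be built edge by edge. Finally, build each closed strand edge by edge and add it as a whole. The latter step changes none of the counts in (t1)–(t3). □

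**Theorem 3.3.** *For every apex graph $H$, there is a constant $c$ such that $xc(\mathscr P(N))=O(m^c)$ whenever $N$ has $m$ arcs and $G(N)$ has no $H$-minor.*

**Proof:** Enlarge $H$ to an apex graph of minimum degree at least three. Then $\tilde G(N)$ is also $H$-minor-free, and we may discard its isolated nodes. Take the tree decomposition given by Lemma 3.1, and assign each edge to a summand which contains it. Fix $t$, and let $L\supseteq G_t$ be the bordered graph. All attachments at $t$ are cliques of $L$, and so have bounded size. By Lemmas 2.1 and 2.2, it suffices to find a polynomial list of forms at $t$.

Let $Y\subseteq E_t$ be Eulerian. For a part $P$, let $Y_P$ be the unique subset of the star of $K_P$ with $\partial Y_P=\partial(Y\cap P)$. Put

$$Y_K:=\bigoplus_{K_P=K}Y_P,\qquad Y^*:=\bigoplus_KY_K.$$

These sets do not depend on $S$, and $Y^*$ is Eulerian in $L$. With $C:=\delta_L(S\cap V(G_t))$, Eq. (1) gives $\sigma_{S,\{P\}}(Y)\equiv|Y_P\cap C|$.

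For each clique $K$ whose star meets $C$, choose an edge $e_K$ in this intersection, and attach all parts with $K_P=K$ to it. First unite the parts attached to the same edge, one by one in a fixed order. Each form obtained is determined by boundedly many cliques, the traces of $C$ on their stars, and the last part added.

Then follow the hierarchy of Lemma 3.2, skipping empty sets. The parts attached to a member $C'$ have the form

$$\sum_{K:\ e_K\in C'}|Y_K\cap C|\equiv|Y^*\cap C'|+\sum_{K\text{ split by }C'}|Y_K\cap R_K|,$$

where $R_K$ is a subset of the star of $K$. Since only $O(1)$ cliques are split, there are polynomially many such forms. The unattached parts have form zero and are added last. □

## 4. PLANAR MATCHING POLYTOPES

We turn to lower bounds. For an odd node set $W$, the **blossom inequality** $2x(\gamma(W))\le|W|-1$ is valid for the matching polytope, where $\gamma(W)$ is the set of edges inside $W$. Its slack at a matching $M$ is $|M\cap\delta(W)|-1$ plus the number of exposed nodes in $W$.

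**Lemma 4.1.** *Let $G$ be a planar graph without isolated nodes, and $T\subseteq V(G)$. There is a planar graph $\hat G$ with maximum degree at most four and $O(|E(G)|)$ nodes with the following property. For all $I\subseteq V(G)$ with $|T\setminus I|$ odd and all $J\subseteq E(G)$, the number*

$$|J\cap\delta(I)|+|(T\oplus\partial J)\setminus I|-1\tag{2}$$

*is the slack of a blossom inequality of $\hat G$, depending only on $I$, at a matching, depending only on $J$.*

**Proof:** Replace a node $v$ of degree $d$ by the triangles $y_{i-1}p_iy_i$, $1\le i\le d$. Attach its edges to $p_1,\dots,p_d$ in their cyclic order. If $v\notin T$, add a pendant node at $y_d$. The gadget has odd size exactly if $v\in T$.

Deleting any set of nodes $p_i$ from a gadget leaves a graph with a Hamiltonian path. Hence $J$ extends to a matching which exposes one node in the gadget of each $v\in T\oplus\partial J$, and no other node. Let $W$ be the union of the gadgets of the nodes outside $I$. □

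Let $\Gamma$ be an arbitrary simple graph with an even number of nodes, none of them isolated. A **state** is a pair $(U,x)$, where $U\subseteq V(\Gamma)$ and $x\in\{0,\dots,6\}^{E(\Gamma)}$ is supported on a matching. If $x_e=6$, we identify the state with the one obtained by resetting $x_e$ to $0$ and replacing $U$ by $U\oplus e$. Thus six steps along an edge toggle both of its ends. The **parity** of a state is that of $|U|$.

A **frame** $(U,F,h)$ consists of a node set $U$, a matching $F$, and levels $h\in\{0,\dots,5\}^F$. Its states are the pairs $(U,x)$ with $x_e\in\{h_e,h_e+1\}$ on $F$ and $x_e=0$ elsewhere. The frame is **even** if $|U|$ is even. It **avoids** a node set if that set meets neither $U$ nor an edge of $F$.

**Lemma 4.2. (Planar Simulation).** *Let $\Pi$ be a set of disjoint pairs of nonadjacent nodes of $\Gamma$. There are a planar graph $\hat G$ with maximum degree at most four and $O(|E(\Gamma)|^2)$ nodes, and a blossom inequality of $\hat G$ for each odd state, such that the following holds.*

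*Let $\Pi_0\subseteq\Pi$ have node set $W$, and let $(U,F,h)$ be an even frame avoiding $W$. Then $\hat G$ has a matching at which, for all states $(U,x)$ of the frame and all odd $Z\subseteq W$, the inequality of $(U\cup Z,x)$ has slack*

$$|\{p\in\Pi_0:|p\cap Z|=1\}|-1.$$

**Proof:** *The graph.* Put the nodes of $\Gamma$ on a circle so that each pair in $\Pi$ is consecutive. Draw the edges as chords, no three through a common inner point. Join each pair in $\Pi$ by an uncrossed edge.

Subdivide every edge $e=uv$ of $\Gamma$ into a path

$$u,c_1,t_1,c_2,\dots,t_{\ell-1},c_\ell,v\qquad(\ell\text{ odd}).$$

We call the $t_i$ **posts** and the $c_i$ **hubs**. A hub is odd or even according to its index. Arrange that every crossing is an odd hub of both paths, other than the first or last. It has four adjacent posts, followed by four even hubs. Join these even hubs by a 4-cycle, the **rim**. The nine nodes form a **wheel**.

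With boundedly many new nodes per segment of the drawing, we can make the wheels disjoint and give each segment of $e$ an odd and an even hub outside all wheels. For each end $u$ of $e$, attach a pendant node $u_e$ to the hub next to $u$. Finally, put a new node into each face and join it to all nodes on that face.

Call this plane graph $G$. Let $T$ consist of the nodes of $\Gamma$, the posts, and the pendant nodes $u_e$. Then $|T|$ is even. Let $\hat G$ be given by Lemma 4.1.

*The inequalities.* For a state $(U,x)$ and $u\in V(\Gamma)$, let $x_u$ be the largest value of $x$ on an edge at $u$. The set $I(U,x)$ consists of

1. the posts of $e$ if $2\le x_e\le5$, its odd hubs if $x_e=2$, and its even hubs if $x_e=5$;
2. the nodes $u\in U$ with $x_u\le2$, and the nodes $u\in V(\Gamma)\setminus U$ with $x_u\ge2$;
3. the nodes $u_e$ with $u\in U$ and $x_e=2$;
4. the whole wheel of two crossing edges $e,f$ if $x_e,x_f\in\{1,2,3\}$.

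This definition respects the identification of states. Posts enter in pairs. An edge with $x_e\ge2$ changes the parity contributed by rules 2 and 3 at both of its ends. Hence $|I(U,x)\cap T|\equiv|U|$, and Lemma 4.1 assigns an inequality to every odd state.

*The matching.* Consider the sets $I(U\cup W,x)$ as $x$ runs through the frame. Call a node **inside** if it lies in all of them, **outside** if it lies in none, and **variable** otherwise. We partition the variable nodes into **groups**. Each group will be connected, contain an even number of nodes of $T$, and be contained in or disjoint from each of these sets.

Let $R_e$ be the range of $x_e$ in the frame. For a single edge $e$, ignoring crossings, the groups are as follows:

* $R_e=\{1,2\}$: each odd hub with its two neighbors on the path. At an end $u\in U$, take $u_e$ in place of $u$.
* $R_e=\{2,3\}$: each odd hub alone. At an end $u\in U$, add $u$ and $u_e$ to the hub.
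* $R_e=\{4,5\}$: each even hub alone.
* $R_e=\{5,6\}$: each even hub with its two neighbors on the path.

The other ranges need no groups. Since $F$ is a matching, different edges interact only in wheels.

Consider the wheel of $e$ and $f$. If one of the two ranges misses $\{1,2,3\}$, then rule 4 never applies, and that edge never claims the center. The groups remain valid. Otherwise, both ranges lie in $\{0,\dots,4\}$, and all groups meeting the wheel are contained in it. We replace them as follows:

* If both ranges lie in $\{1,2,3\}$, the whole wheel is inside.
* If both ranges are among $\{0,1\}$ and $\{3,4\}$, then the two posts of each edge are either inside or governed by rule 4 alone. One group is the rim with the variable posts. The center is another.
* If $R_e\subseteq\{1,2,3\}$ and $R_f$ is $\{0,1\}$ or $\{3,4\}$, one group is the rim with the variable posts of $f$. The other is the center, together with both posts of $e$ in case $R_e=\{1,2\}$.

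This gives the required partition.

Next, all outside nodes of $T$ lie in one component of the subgraph induced by the outside nodes. To see this, consider the face nodes which are not within wheels. They are outside, and they correspond to the faces of the original drawing. Each segment of an edge $e$ has an outside hub adjacent to the face nodes on both sides, since $R_e$ cannot contain both $2$ and $5$. The edges of $\Pi$ contain no cycle, so these face nodes all lie in one component. Every node of $T$, except a post in a wheel, is adjacent to one of them. If a post in a wheel is outside, then so is its neighbor on the rim, which is adjacent to such a face node.

The number of outside nodes of $T$ is even, because $T$, the sets $I(U\cup W,x)$, and the groups all contain an even number of nodes of $T$. In this component and in every group, we can therefore choose an edge set whose odd-degree nodes are exactly its nodes in $T$. Let $J$ be the union of these sets and the edges of $\Pi_0$.

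The nodes of $W$ are inside, so $T\oplus\partial J$ consists of the inside nodes of $T\setminus W$. Moreover,

$$I(U\cup Z,x)=I(U\cup W,x)\setminus(W\setminus Z).$$

Thus the second term of (2) vanishes, and the first counts the pairs of $\Pi_0$ with exactly one node in $Z$. □

## 5. SEMIDEFINITE DESCRIPTIONS

For every $\nu=6\cdot2^j$, there is a cubic bipartite Ramanujan graph $\Omega$ with $\nu$ nodes [15]. Its spectral gap gives $|\delta(X)|\ge|X|/12$ whenever $|X|\le\nu/2$. Call its color classes white and black. Put $b_v=1$ for one black node and $b_v=0$ for all other nodes.

Let $\mathscr Z$ be the family of all sets $z$ of half-edges whose part $z_v$ at each node $v$ has parity $b_v$. It has $4^\nu$ members, all of odd size. For a set $R$ of half-edges, let $\pi(R)$ be the set of edges with exactly one half in $R$. Put $d:=\nu/120$. The next lemma is Grigoriev's argument [11], adapted to our variables.

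**Lemma 5.1.** *There is a linear functional $\Lambda$ on the real functions on $\mathscr Z$ such that:*

*(a) $\Lambda(|\pi(z)|-1)=-1$.*

*(b) $|\Lambda(g)|\le1$ if $g$ is the indicator function of prescribed values for some of the $z_v$.*

*(c) $\Lambda(p^2)\ge0$ if $p$ is a sum of functions, each depending on at most $d$ of the $z_v$.*

**Proof:** Call $R$ reduced if it has at most one half-edge at each node. The functions $\chi_R(z)=(-1)^{|R\cap z|}$ with $R$ reduced form a basis. Put $\Lambda(\chi_R):=(-1)^{b(X)}$ if $\pi(R)=\delta(X)$ with $|X|<\nu/2$, and $\Lambda(\chi_R):=0$ otherwise.

If $R$ is empty or consists of both halves of an edge, then $\Lambda(\chi_R)=1$. This gives (a). The function in (b) is an average of basis functions with signs, which gives (b).

For (c), let $R,R'$ be reduced and of size at most $d$. Let $Y$ be the set of nodes at which $R\oplus R'$ has two half-edges, so $|Y|\le d$. Complementing at these nodes gives a reduced set $R_0$ with

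$$\chi_R\chi_{R'}=(-1)^{b(Y)}\chi_{R_0},\qquad\pi(R_0)=\pi(R\oplus R')\oplus\delta(Y).$$

Call $R$ and $R'$ equivalent if $\pi(R\oplus R')$ is a cut. If they are not equivalent, then $\Lambda(\chi_R\chi_{R'})=0$. If they are, the cut has a shore $X(R,R')$ with at most $24d=\nu/5$ nodes, and $\Lambda(\chi_R\chi_{R'})=(-1)^{b(X(R,R'))}$.

For a fixed member $R_1$ of the class, we have $X(R,R')=X(R,R_1)\oplus X(R_1,R')$, since both sides have the same cut and fewer than $\nu/2$ nodes. So the matrix $(\Lambda(\chi_R\chi_{R'}))$ is block diagonal with psd blocks of rank one. □

Fix $\lambda:=96^{120}$. For a finite index set with a distinguished element $Z_0$ and unit vectors $\mathbf e_Z$, put $u(Z_0):=\mathbf e_{Z_0}$ and $u(Z):=\mathbf e_{Z_0}+\lambda^{-1}\mathbf e_Z$ for $Z\ne Z_0$.

**Lemma 5.2.** *For psd matrices $H_Z$ of equal order, there is a psd block matrix $H'$ such that $H_Z=(u(Z)\otimes Id)^\top H'(u(Z)\otimes Id)$ for all $Z$, and*

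$$\|H'\|\le\|H_{Z_0}\|+\lambda^2\sum_Z\|H_Z-H_{Z_0}\|.$$

**Proof:** We use an inequality of Powers–Størmer type [18]: for psd matrices $X$ and $Y$,

$$\|(X-Y)^2\|\le\|X^2-Y^2\|.$$

Indeed, if $y$ is a unit eigenvector of $X-Y$ with eigenvalue $\theta$, then $|y^\top(X^2-Y^2)y|=|\theta|\,y^\top(X+Y)y\ge\theta^2$. Sum the squares over an orthonormal eigenbasis.

Let $Q$ be the block row with block $H_{Z_0}^{1/2}$ at $Z_0$ and blocks $\lambda(H_Z^{1/2}-H_{Z_0}^{1/2})$ elsewhere. Then $Q(u(Z)\otimes Id)=H_Z^{1/2}$. Put $H':=Q^\top Q$. Its norm equals that of $QQ^\top$, which is the sum of the squares of the blocks. □

A **cell** is a complete bipartite graph with two sides of equal size. The nodes on one side are called **ports**. Given a parity $b$, choose independently and uniformly

* a bijection $\mu$ from the ports to the other side,
* a level $h_q\in\{*,0,\dots,5\}$ for every port $q$, and
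* a node set $U$ of parity $b$.

Together with $U$, the edges $q\mu(q)$ with $h_q\ne*$ and their levels form a frame. A uniformly chosen state of this random frame has the **standard distribution**.

**Lemma 5.3.** *Let $\phi$ map the states of parity $b$ of a cell to a Euclidean space, with $\mathbb E\|\phi\|^2\le1$ in the standard distribution. There are numbers $\varepsilon_q\ge0$, indexed by the ports, with $\sum_q\varepsilon_q^2\le168$ and the following property.*

*For every set $Q$ of $j\ge1$ ports and every $Z_0\subseteq Q$ of parity $b$, there is an even frame avoiding $Q$ such that*

$$\|\phi_{Z_0}\|+\lambda^2\sum_Z\|\phi_Z-\phi_{Z_0}\|\le2+C_j\max_{q\in Q}\varepsilon_q,\qquad C_j:=4j\,28^j\lambda^2.\tag{3}$$

*Here $Z$ runs through the subsets of $Q$ of parity $b$, and $\phi_Z$ is the average of $\phi(U_0\cup Z,x)$ over the states $(U_0,x)$ of the frame.*

**Proof:** Let $\bar\phi(\mu,h,U)$ be the average of $\phi$ over the frame of $(\mu,h,U)$. Let $\bar\phi_{q,i}$ be the same average with the value on $q\mu(q)$ fixed to $i\in\{0,\dots,6\}$. It does not depend on $h_q$. Put

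$$D_q:=\sum_{i=0}^5\|\bar\phi_{q,i+1}-\bar\phi_{q,i}\|,\qquad\varepsilon_q:=\mathbb ED_q.$$

The states of a frame are indexed by a cube. On this cube, the vectors $\frac12(\bar\phi_{q,h_q+1}-\bar\phi_{q,h_q})$ with $h_q\ne*$ are the Fourier coefficients of $\phi$ of degree one. Bessel's inequality gives

$$\frac1{28}\sum_q\sum_{i=0}^5\mathbb E\|\bar\phi_{q,i+1}-\bar\phi_{q,i}\|^2\le1.$$

By Cauchy–Schwarz, $\sum_q\varepsilon_q^2\le6\cdot28=168$.

Fix $Q$, and let $\varepsilon$ be the maximum in (3). Let $\mathbb E_Q$ denote expectation conditioned on $h_q=*$ for all $q\in Q$, an event of probability $7^{-j}$. Resetting $h_q$ to $*$ changes $\bar\phi$ by at most $D_q$. Do this for the ports of $Q$ in turn. Each intermediate distribution has density at most $7^j$, so

$$\mathbb E_Q\|\bar\phi\|\le1+j7^j\varepsilon.\tag{4}$$

If $h_q=*$, then replacing $U$ by $U\oplus\{q,\mu(q)\}$ turns $\bar\phi=\bar\phi_{q,0}$ into $\bar\phi_{q,6}$. For $q\in Q$, the norm of this change has mean at most $7^j\varepsilon$ under $\mathbb E_Q$.

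Fix $q_0\in Q$. Exchanging $\mu(q)$ and $\mu(q_0)$ preserves the conditional distribution and the frame. So the same bound holds for toggling $\{q,\mu(q_0)\}$. These toggles also preserve the conditional distribution. Composing them over an even set $Y\subseteq Q$ cancels $\mu(q_0)$ and yields

$$\mathbb E_Q\|\bar\phi(\mu,h,U\oplus Y)-\bar\phi(\mu,h,U)\|\le j7^j\varepsilon.\tag{5}$$

Now choose $(\mu,h)$ as under $\mathbb E_Q$, and choose $U_0$ uniformly among the even node sets disjoint from $Q$. This gives a random even frame avoiding $Q$. Put $\Sigma:=\sum_Z\|\phi_Z-\phi_{Z_0}\|$.

Conditioning (5) on $U\cap Q=Z_0$, which has probability $2^{-j}$, and summing over $Y$ gives $\mathbb E\Sigma\le j28^j\varepsilon$. Conditioning (4) on $|U\cap Q|\equiv b$ shows that the average of the numbers $\|\phi_Z\|$ has expectation at most $2+2j7^j\varepsilon$. Finally, $\|\phi_{Z_0}\|$ exceeds this average by at most $\Sigma$. Hence (3) holds in expectation, and thus for some frame. □

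**Theorem 5.4.** *There is a constant $c>0$ such that, for all large $n$, some planar graph with $n$ nodes and maximum degree at most four has a matching polytope $P$ with $xc_{psd}(P)\ge2^{c\sqrt n}$.*

**Proof:** Choose integers $k>k'$, independent of $\nu$, with

$$C_3\sqrt{168/k'}\le1,\qquad C_{3k'}\sqrt{168/(k-k')}\le1.$$

Let $\Gamma$ be the disjoint union of one cell $K_{3k,3k}$ for each node $v$ of $\Omega$. The ports of this cell are named $(v,e,i)$, where $e$ is an edge at $v$ and $1\le i\le k$. Let $\Pi$ consist of the pairs $\{(v,e,i),(w,e,i)\}$ with $e=vw$.

Lemma 4.2 gives a planar graph $\hat G$ with $\Delta=O(\nu^2)$ nodes. Let $r$ be the value of $xc_{psd}$ for its matching polytope. Apply (F2) to all matchings and to the inequalities of the states which have parity $b_v$ in the cell of each $v$. These states form a product set over the cells. Denote their matrices by $A(\cdot)$, and put $\alpha:=\max\|A(\cdot)\|$.

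We treat the cells one at a time, the white ones first. For the cell of $v$, we select a port set $Q_v$, a distinguished subset $Z_v^0\subseteq Q_v$ of parity $b_v$, and an even frame avoiding $Q_v$. If $b_v=0$, we take $Z_v^0=\emptyset$.

After a set $X$ of cells has been treated, we maintain psd matrices $H(\xi)$, indexed by the states $\xi$ of the untreated cells, with two properties:

* (i) Let $Z_v\subseteq Q_v$ have parity $b_v$ for $v\in X$. Average $A$ over the selected frames, with the sets $Z_v$ added and $\xi$ fixed. The result is $V^\top H(\xi)V$, where $V=\bigotimes_{v\in X}u(Z_v)\otimes Id$.
* (ii) $(\mathbb E\|H(\xi)\|^2)^{1/2}\le3^{|X|}\alpha$, where the untreated cells have independent standard distributions.

Initially $H=A$. To treat $v$, regard $H/(3^{|X|}\alpha)$ as a function $\phi$ of the state of its cell. The values of $\phi$ are matrix functions of the other untreated cells, with the $L^2$-norm. Apply Lemma 5.3.

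If $v$ is white, select for each edge $e$ at $v$ the $k'$ ports $(v,e,i)$ with the smallest $\varepsilon_q$. They satisfy $\varepsilon_q^2\le168/(k-k')$. If $v$ is black, select one port $(v,e,i_e)$ for each $e$, with $i_e$ among the $k'$ indices selected at the white end of $e$. We can achieve $\varepsilon_q^2\le168/k'$.

In both cases, we obtain a frame for which the left side of (3) is at most $3$. For each state of the remaining cells, apply Lemma 5.2 to the averages $H_Z$ of $H$ over this frame with $Z$ added. Property (i) persists because averaging is linear. Property (ii) follows from the triangle inequality in $L^2$.

At the end, $H$ is a single psd matrix with $\|H\|\le3^\nu\alpha$. Identify the half-edge $(v,e)$ with the port $(v,e,i_e)$, and let $\Pi_0$ consist of the corresponding pairs. The selected frames combine to an even frame of $\Gamma$ which avoids these ports. Lemma 4.2 provides a matching, with matrix $B$, at which every state averaged in (i) for $z\in\mathscr Z$ has slack $|\pi(z)|-1$.

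The sets $a\in\mathscr Z$ index some of the block rows of $H$. Put $g_{aa'}:=\operatorname{tr}(H_{aa'}B)$ for $a,a'\in\mathscr Z$. The matrix $(g_{aa'})$ is psd, and

$$|g_{aa'}|\le3^\nu(r+1)^2\Delta.$$

Let $s(a)$ count the nodes $v$ with $a_v\ne Z_v^0$, and let $1_a(z)$ indicate that $z_v=a_v$ at all these nodes. Expanding (i) gives

$$|\pi(z)|-1=\sum_{a,a'\in\mathscr Z}g_{aa'}\,\lambda^{-s(a)-s(a')}\,1_a(z)1_{a'}(z)\qquad(z\in\mathscr Z).$$

Apply $\Lambda$. The terms with $s(a),s(a')\le d$ form a sum of squares as in Lemma 5.1(c), so their contribution is nonnegative. There are at most $16^\nu$ other terms. In each, $1_a1_{a'}$ is zero or an indicator function as in Lemma 5.1(b). Since $\lambda^d=96^\nu$, we obtain

$$1\le16^\nu\cdot96^{-\nu}\cdot3^\nu(r+1)^2\Delta=2^{-\nu}(r+1)^2\Delta.$$

Hence $r\ge2^{\Omega(\nu)}$. Given $n$, take the largest admissible $\nu$ with $\Delta\le n$ and add isolated nodes. □

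## 6. CLASSIFICATION

We return to balanced networks and combine the bounds.

**Theorem 6.1.** *Let $\mathscr G$ be a fixed minor-closed class other than the class of all graphs. Consider the balanced flow networks $N$ with $G(N)\in\mathscr G$, $n$ node pairs, $m$ arcs, and arbitrary finite integral bounds.*

*(a) If some apex graph is not in $\mathscr G$, then $xc(\mathscr P(N))\le m^{O(1)}$.*

*(b) If all apex graphs are in $\mathscr G$, then $xc(\mathscr P(N))\le2^{O(\sqrt n)}m^{O(1)}$. Moreover, for all large $n$, there is such a network with $m=O(n)$ and $xc_{psd}(\mathscr P(N))\ge2^{\Omega(\sqrt n)}$.*

**Proof:** Assertion (a) is Theorem 3.3. Graphs with $n$ nodes which exclude a fixed minor have treewidth $O(\sqrt n)$ [1]. So the upper bound in (b) follows from Corollary 2.3.

For the lower bound, take a graph $\hat G$ with $n-1$ nodes from Theorem 5.4. Form the usual matching network. It has nodes $s,s'$, and nodes $v,v'$ for each $v\in V(\hat G)$. It has unit-capacity arcs $sv$ and $v's'$ for each node, and $uv'$ and $vu'$ for each edge. Two complementary arcs of capacity $n$ lead from $s'$ to $s$. All lower bounds are zero.

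The balanced circulations correspond to the matchings $M$ of $\hat G$, with flow $|M|$ on each of the last two arcs. Hence $\mathscr P(N)$ projects onto the matching polytope of $\hat G$. The graph $G(N)$ is an apex graph, and $m=O(n)$. □

For the class of all graphs, Corollary 2.3 gives size $2^{O(n)}m^{O(1)}$, and the exponent is of the right order by [19] and [16]. In particular, on a minor-closed class, the skew-cut inequalities can always be replaced by a semidefinite system of polynomial size if and only if they can always be replaced by a linear one. This happens exactly when the class misses an apex graph. Our upper bounds concern the size of the descriptions; we make no claim about the time needed to construct them.
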